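\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ES}{\mathbf{E}}

\title{A Short Proof of the Convergence Rate\\ of Adversarial Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the general convergence rate theorem for adversarial sieve estimators (`A-estimators') of \citet{metzger}. One inequality for differences of losses, derived from $e^z\le 1+z+z^2$ and a telescoping sum, serves both players. Each of their rates then follows by rearranging a linear inequality. The proof uses no iteration over rates, peeling, symmetrization or imported empirical process theorem. The printed statement needs two corrections: loss differences must be bounded, and one of its five regimes lacks a logarithm. We show by counterexample that the statement is false if either correction is omitted. In the other four regimes we obtain exactly the printed rates.
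\end{abstract}

\section{Introduction}

Let $l$ be a known loss and $Y$ a random variable, and suppose that the parameter of interest solves a saddle-point problem:
\begin{equation}\label{eq:target}
\theta_*\in\arg\min_{\theta\in\Theta}\max_{\lambda\in\Lambda}\E\, l(\theta,\lambda,Y).
\end{equation}
An A-estimator plays the same game with the average $\E_n$ of $n$ iid observations, on sieves $\Theta_n\subset\Theta$ and $\Lambda_n\subset\Lambda$. It consists of responses $\widehat\lambda_n^\theta\in\Lambda_n$ and an estimate $\widehat\theta_n\in\Theta_n$ such that, for all $\theta\in\Theta_n$ and $\lambda\in\Lambda_n$,
\begin{align}
\E_n l(\theta,\widehat\lambda_n^\theta,Y)&\ge \E_n l(\theta,\lambda,Y)-\eta_n,\label{eq:inner}\\
\E_n l(\widehat\theta_n,\widehat\lambda_n^{\widehat\theta_n},Y)&\le \E_n l(\theta,\widehat\lambda_n^\theta,Y)+\bar\eta_n.\label{eq:outer}
\end{align}
The optimization errors $\eta_n,\bar\eta_n\ge0$ may be random. Generalized empirical likelihood and generative adversarial networks both have this form.

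Theorem 3.1 of \citet{metzger} bounds the excess loss of $\widehat\theta_n$, and that of $\widehat\lambda_n^\theta$ uniformly in $\theta$, under a variance condition and an entropy condition. Its proof adapts the method of \citet{shenwong}, in which a slow initial rate is improved repeatedly through an exponential inequality for empirical processes. This induction is run once for each player, and the exponential inequality, the initial step and the passage to the final rate are taken from Shen and Wong. We know of no other proof of the theorem.

For ordinary empirical risk minimization there are two more recent routes. The first localizes the empirical process, combining symmetrization, an entropy integral, Talagrand's inequality and a fixed-point argument; see \citet{bbm} and the guide by \citet{vdl}. \citet{dikkala} and \citet{cnss} analyze particular A-estimators with the variance-sensitive bounds that this route provides. The second route subtracts an \emph{offset} from the process before taking its supremum, as in \citet[Chapter 11]{gkkw}, and it is the one we follow. The closest work is \citet[Section 5.1]{lrs}, who chain an offset Rademacher process reached by symmetrizing the squared loss, and \citet[Theorem 1]{bgs}, who treat general losses by adding an initial step to a chaining bound in Orlicz norms. The idea of paying for the coarsest net with the offset, and chaining only below it, is taken from this literature. Chaining itself is classical \citep{dudley}.

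The offset of \citet{bgs} is a multiple of the mean excess loss over a fixed reference function. At a saddle point this mean cannot control the variance, because the errors of the two players enter it with opposite signs. We use the variance itself as the offset, on the class of all differences of two sieve losses. The resulting inequality mentions no optimum, and so applies to either player. This note makes three contributions:
\begin{enumerate}
\item We prove that inequality from first principles. The same elementary bound for finite classes is used at every level of the chain, with one formula for its tuning parameter. The regimes of the theorem then come from summing a geometric sequence.
\item We deduce both rates by two substitutions, with no further probabilistic argument. Uniformity in $\theta$ is automatic, and no preliminary consistency result is needed.
\item We identify two points at which the printed theorem is false, and prove that our corrections are needed.
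\end{enumerate}

Section \ref{sec:examples} introduces two examples that mark the limits of the theorem. Section \ref{sec:theory} states and proves the theorem, and Section \ref{sec:application} returns to the examples. The entire proof consists of Section \ref{sec:rate} and the two lemmas of Appendix \ref{app:lemmas}.

\section{Examples}\label{sec:examples}

In both examples $\Lambda$ is a single point, parameters are functions of $Y$, and the loss is $\theta(Y)$. The sieves are finite and nested, $\Theta=\bigcup_n\Theta_n$, and $\theta_*=0$ belongs to every sieve. We let $\widehat\theta_n$ be an exact empirical minimizer, so there is no approximation or optimization error.

\subsection{Many Independent Competitors}\label{ex:log}

Let $Y=(\xi_1,\xi_2,\dots)$ consist of independent uniform signs, and fix $0<\gamma\le1$ and $0\le s<1$. Put $L_k=k^s\log k$ and $\delta_k=(L_k/k)^{1/(2-\gamma)}$. Choose $k_0\ge3$ such that $\delta_k$ is decreasing and below $1$ for $k\ge k_0$, and let
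\[
\Theta_n=\{0\}\cup\big\{\delta_k/3+\delta_k^{\gamma/2}\xi_j:\ k_0\le k\le n,\ 1\le j\le e^{L_k}\big\}.
\]
Each competitor is worse than $\theta_*$ on average, but there are enough of them for one to look better in the sample. \citet[Section 3.2]{kge} use a similar family of independent losses to realize a prescribed variance exponent.

\subsection{Rare Large Losses}\label{ex:unbounded}

Let $Y$ be uniform on $[0,1]$, and let
\[
\Theta_n=\{0\}\cup\big\{2k^2\,\mathbf 1\{Y\le k^{-2}\}-1:\ 1\le k\le n\big\}.
\]
Every competitor has mean $1$, but for large $k$ this is due to an event which the sample is likely to miss.

\section{General Theory}\label{sec:theory}

\paragraph{Roadmap.} Section \ref{sec:rate} gives the theorem, its proof and a comparison with the printed statement. Section \ref{sec:nash} notes that the same proof covers approximate Nash equilibria.

\paragraph{Notation.} The mean $\E$ and variance $\V$ act on $Y$ with all parameters held fixed, while $\ES$ is the expectation over the sample. Losses are integrable. We write $a\prec b$ if $a\le Cb$ for a constant $C$ that depends on neither $n$, the parameters nor the scale of a net. Let $\lambda_*^\theta$ maximize $\E l(\theta,\cdot,Y)$ over $\Lambda$, and put $l(\theta,Y)=l(\theta,\lambda_*^\theta,Y)$. The excess losses of the two players are
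\[
A(\theta)=\E[l(\theta,Y)-l(\theta_*,Y)],\qquad B(\theta,\lambda)=\E[l(\theta,Y)-l(\theta,\lambda,Y)].
\]
Both are nonnegative, and
\begin{equation}\label{eq:mean}
\E l(\theta,\lambda,Y)=\E l(\theta_*,Y)+A(\theta)-B(\theta,\lambda).
\end{equation}
Let $\pi_n$ be any map of each parameter space into its sieve, such as the sup-norm projection. The approximation errors are
\[
\bar\epsilon_n=A(\pi_n\theta_*),\qquad \epsilon_n=\sup_{\theta\in\Theta_n}B(\theta,\pi_n\lambda_*^\theta).
\]
Finally, $\mathcal L_n=\{l(\theta,\lambda,\cdot):\theta\in\Theta_n,\lambda\in\Lambda_n\}$ is the class of sieve losses and $\mathcal G_n=\{f-f':f,f'\in\mathcal L_n\}$ is the class of their differences.

\subsection{Convergence Rate of A-Estimators}\label{sec:rate}

\begin{theorem}[Convergence Rate of A-Estimators]\label{thm:main}
Suppose that, with constants independent of $n$:
\begin{itemize}[leftmargin=*]
\item C0: For some $0<M<\infty$, every $g\in\mathcal G_n$ has $\|g\|_\infty\le M$.
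\item C1: For some $\gamma,x_0>0$ and all $\theta\in\Theta$, $\lambda\in\Lambda$,
\begin{align}
\V[l(\theta,Y)-l(\theta_*,Y)]&\prec A(\theta)^\gamma&&\text{if }A(\theta)\le x_0,\label{eq:varA}\\
\V[l(\theta,Y)-l(\theta,\lambda,Y)]&\prec B(\theta,\lambda)^\gamma&&\text{if }B(\theta,\lambda)\le x_0.\label{eq:varB}
\end{align}
\item C2: For some $0\le s<1$, $r\ge0$ and $0<\varepsilon_0<1$, the covering numbers (Def.~\ref{def:cover}) satisfy
\[
\log\mathcal N(\varepsilon,\mathcal L_n,\|\cdot\|_\infty)\prec n^s(\varepsilon^{-r}-1)/r\qquad\text{for }0<\varepsilon\le\varepsilon_0,
\]
where the right side means $n^s\log(1/\varepsilon)$ if $r=0$.
\end{itemize}
With $\bar\gamma=\min(\gamma,1)$, define
\begin{equation}\label{eq:delta}
\delta_n=\begin{cases}
(n^{s-1}\log n)^{1/(2-\bar\gamma)},& r=0,\\
n^{-(1-s)/(2-\bar\gamma(1-r/2))},&0<r<2,\\
n^{-(1-s)/2}\log n,& r=2,\\
n^{-(1-s)/r},& r>2.
\end{cases}
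\end{equation}
Then every estimator satisfying \eqref{eq:inner} and \eqref{eq:outer} has the following properties.
\begin{itemize}[leftmargin=*]
\item[i)] The excess losses satisfy
\begin{align}
\sup_{\theta\in\Theta_n}B(\theta,\widehat\lambda_n^\theta)&=O_\PP(\delta_n+\epsilon_n+\eta_n),\label{eq:rateB}\\
A(\widehat\theta_n)&=O_\PP(\delta_n+\epsilon_n+\eta_n+\bar\epsilon_n+\bar\eta_n),\label{eq:rateA}
\end{align}
and \eqref{eq:rateB} does not require \eqref{eq:varA}.
\item[ii)] Let $d$ be a pseudometric on $\Theta$. If $\Theta$ is $d$-compact, $A$ is $d$-continuous and $\epsilon_n+\eta_n+\bar\epsilon_n+\bar\eta_n=o_\PP(1)$, then the distance from $\widehat\theta_n$ to the solution set $\{A=0\}$ is $o_\PP(1)$. Under point identification this says that $d(\widehat\theta_n,\theta_*)=o_\PP(1)$. If $d(\theta,\theta_*)^{1/q}\prec A(\theta)$ for some $q>0$, then
\[
d(\widehat\theta_n,\theta_*)=O_\PP(\delta_n^q+\epsilon_n^q+\eta_n^q+\bar\epsilon_n^{\,q}+\bar\eta_n^{\,q}).
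\]
\end{itemize}
\end{theorem}

\begin{proof}
We may take $x_0\le1$. Then C1 also holds with exponent $\bar\gamma$, so we assume $\gamma\le1$.

\emph{One inequality for both players.} To $g=l(\theta,\lambda,\cdot)-l(\theta',\lambda',\cdot)\in\mathcal G_n$ attach the number
\[
x=B(\theta,\lambda)+B(\theta',\lambda')+\mathbf 1\{\theta\ne\theta'\}\big(A(\theta)+A(\theta')\big).
\]
There is a constant $C$ such that $\V[g]\le Cx^\gamma$. Indeed, $g$ is a signed sum of four of the differences in C1, which gives the bound when $x\le x_0$. If $\theta=\theta'$, only two differences occur, both of type \eqref{eq:varB}. When $x>x_0$, we have $\V[g]\le M^2\le M^2(x/x_0)^\gamma$.

For a sufficiently small constant $a\le1/(4C)$ and all large $n$, Lemma \ref{lem:offset} provides a random variable $W_n\ge0$ with $\ES W_n\prec\delta_n$ and
\[
(\E-\E_n)g\le 2a\,\delta_n^{1-\gamma}\,\V[g]+W_n\qquad\text{for all }g\in\mathcal G_n.
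\]
Put $R_n=W_n+\delta_n/2$. Since $\delta_n^{1-\gamma}x^\gamma\le x+\delta_n$, we obtain
\begin{equation}\label{eq:key}
\E g\le\E_n g+x/2+R_n
\end{equation}
simultaneously for all $\theta,\theta'\in\Theta_n$ and $\lambda,\lambda'\in\Lambda_n$.

\emph{The adversary.} For $\theta\in\Theta_n$, take $g=l(\theta,\pi_n\lambda_*^\theta,\cdot)-l(\theta,\widehat\lambda_n^\theta,\cdot)$. Write $\widehat B_\theta=B(\theta,\widehat\lambda_n^\theta)$ and $b=B(\theta,\pi_n\lambda_*^\theta)\le\epsilon_n$. By \eqref{eq:mean} and \eqref{eq:inner}, inequality \eqref{eq:key} gives
\[
\widehat B_\theta-b\le\eta_n+(\widehat B_\theta+b)/2+R_n.
\]
Rearranging,
\begin{equation}\label{eq:boundB}
\widehat B_\theta\le3\epsilon_n+2\eta_n+2R_n\qquad\text{for all }\theta\in\Theta_n.
\end{equation}

\emph{The minimizer.} Let $\theta=\widehat\theta_n$ and $\theta'=\pi_n\theta_*$, and take $g=l(\theta,\widehat\lambda_n^\theta,\cdot)-l(\theta',\widehat\lambda_n^{\theta'},\cdot)$. By \eqref{eq:mean} and \eqref{eq:outer}, inequality \eqref{eq:key} gives
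\[
A(\theta)-\widehat B_\theta-\bar\epsilon_n+\widehat B_{\theta'}\le\bar\eta_n+\big(A(\theta)+\widehat B_\theta+\bar\epsilon_n+\widehat B_{\theta'}\big)/2+R_n.
\]
Rearranging and dropping $\widehat B_{\theta'}\ge0$ from the left side,
\begin{equation}\label{eq:boundA}
A(\widehat\theta_n)\le3\widehat B_{\widehat\theta_n}+3\bar\epsilon_n+2\bar\eta_n+2R_n.
\end{equation}
Markov's inequality gives $R_n=O_\PP(\delta_n)$, so \eqref{eq:boundB} and \eqref{eq:boundA} prove i).

\emph{Distances.} For $\rho>0$, the points at distance at least $\rho$ from $\{A=0\}$ form a compact set, on which the continuous function $A$ is bounded away from zero. As $A(\widehat\theta_n)=o_\PP(1)$, the probability that $\widehat\theta_n$ lies in this set tends to zero. The last claim of ii) follows by raising \eqref{eq:rateA} to the power $q$.
\end{proof}

\begin{remark}[Discussion of Assumptions]
C1 and C2 are the conditions of \citet[Theorem 3.1]{metzger}. C0 is not listed there. If the entropy bound is read as holding for all $\varepsilon\in(0,1)$, then C0 is no extra assumption: the bound tends to zero as $\varepsilon\uparrow1$, so a single ball of radius $1$ covers $\mathcal L_n$, and we may take $M=2$. If the bound is imposed only near zero, the theorem is false without C0 (Proposition \ref{prop:unbounded}). In ii) we have spelled out that consistency presupposes identification and vanishing errors.
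\end{remark}

\begin{remark}[Discussion of Rates]
The sequence $\delta_n$ equals the printed rate $n^{-\tau(\gamma,s,r,n)}$ except when $r=0$ and $\gamma<1$. There the printed rate is $n^{-(1-s)/(2-\gamma)}$, without a logarithm. Proposition \ref{prop:log} shows that this is false for every such $\gamma$ and every $s$, and that $\delta_n$ is the best possible replacement. Neither correction affects the use of the theorem for neural networks in \citet[Theorem 3.2]{metzger}, where $\gamma=1$ and C0 follows from a Lipschitz loss on compact parameter spaces.
\end{remark}

\subsection{Nash Equilibria}\label{sec:nash}

\citet{metzger} also defines A-estimators through a single pair $(\widehat\theta_n,\widehat\lambda_n)$, in which $\widehat\lambda_n$ is an empirical best response to $\widehat\theta_n$ up to $\eta_n$, and $\widehat\theta_n$ is an empirical best response to $\widehat\lambda_n$ up to $\widetilde\eta_n$. The first property gives \eqref{eq:boundB} at $\theta=\widehat\theta_n$. Our derivation of \eqref{eq:boundA} never used that $\widehat\lambda_n^{\theta'}$ is a good response to $\theta'$, so both responses in it may be replaced by $\widehat\lambda_n$. Hence \eqref{eq:rateA} and ii) hold for such pairs, with $\bar\eta_n=\widetilde\eta_n$.

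\section{Application to Examples}\label{sec:application}

The results of this section justify the two corrections. They play no part in the proof of Theorem \ref{thm:main}.

\subsection{Many Independent Competitors}

\begin{proposition}\label{prop:log}
The example of Section \ref{ex:log} satisfies C0, C1 and C2 with the given $\gamma,s$ and with $r=0$, and $\PP\big(A(\widehat\theta_n)\ge\delta_n/3\big)\to1$. In particular, $A(\widehat\theta_n)$ is not $O_\PP(n^{-(1-s)/(2-\gamma)})$.
\end{proposition}

\begin{proof}
Every $\theta\in\Theta$ has $\|\theta\|_\infty\le2$ and $\V[\theta]=(3\E\theta)^\gamma$, which gives C0 and C1. For C2, fix $\varepsilon\le1/2$ and let $m\le n$ be the largest index $k$ whose competitors have norm above $\varepsilon$. (If there is none, $\{0\}$ is an $\varepsilon$-net.) These norms are at most $2\delta_k^{\gamma/2}$, which decays polynomially in $k$, so $\log m\prec\log(1/\varepsilon)$. Zero and the competitors with $k\le m$ form an $\varepsilon$-net, and the logarithm of its size is at most $\log(1+me^{L_m})\prec n^s\log(1/\varepsilon)$.

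Now split the sample into $b=\lfloor L_n/4\rfloor$ blocks, each of size at least $\lfloor n/b\rfloor$. Both $b$ and $n/b$ tend to infinity. Fix $j$. By the central limit theorem, the sum of $\xi_j$ over a block of size $N$ is at most $-\sqrt N$ with probability tending to $\Phi(-1)>e^{-2}$, where $\Phi$ is the standard normal distribution function. For large $n$, this happens in all blocks with probability at least $e^{-2b}\ge e^{-L_n/2}$, and in that case
\[
\E_n\xi_j\le-\frac bn\sqrt{\lfloor n/b\rfloor}=-\Big(\frac12+o(1)\Big)\sqrt{L_n/n}<-\frac13\delta_n^{1-\gamma/2}.
\]
These events are independent across $j$, so the probability that none occurs for $j\le e^{L_n}$ is at most $\exp(-\lfloor e^{L_n}\rfloor e^{-L_n/2})\to0$. When one occurs, the competitor $\delta_n/3+\delta_n^{\gamma/2}\xi_j$ has negative empirical loss, and so $\widehat\theta_n\neq0$. Every nonzero element of $\Theta_n$ has mean at least $\delta_n/3$.
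\end{proof}

\subsection{Rare Large Losses}

\begin{proposition}\label{prop:unbounded}
The example of Section \ref{ex:unbounded} satisfies C1 and C2 for all $\gamma>0$, $0<s<1$ and $r\ge0$, yet $\PP\big(A(\widehat\theta_n)=1\big)\ge1-1/n$.
\end{proposition}

\begin{proof}
With $x_0=1/2$, condition \eqref{eq:varA} concerns only $\theta=0$, and \eqref{eq:varB} is trivial. C2 holds with $\varepsilon_0=1/2$, because $\log(n+1)\prec n^s$. With probability at least $1-1/n$, no observation falls in $[0,n^{-2}]$. The competitor with $k=n$ then has empirical loss $-1$, so $\widehat\theta_n\ne0$ and $A(\widehat\theta_n)=1$.
\end{proof}

\section{Conclusion}

The two players of an A-estimator do not need separate empirical process arguments. Once the deviation of every loss difference is bounded by a small multiple of its variance plus a common remainder, their rates follow from the two inequalities that define the estimator. The resulting bounds \eqref{eq:boundB} and \eqref{eq:boundA} hold sample by sample, with numerical constants and a remainder whose mean is of order $\delta_n$. They are therefore somewhat stronger than the rates in probability that we set out to prove.

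\begin{thebibliography}{99}

\bibitem[Bal\'azs et al.(2016)]{bgs}
G.~Bal\'azs, A.~Gy\"orgy and C.~Szepesv\'ari (2016). Chaining bounds for empirical risk minimization. arXiv:1609.01872.

\bibitem[Bartlett et al.(2005)]{bbm}
P.~L. Bartlett, O.~Bousquet and S.~Mendelson (2005). Local Rademacher complexities. \emph{Annals of Statistics} 33, 1497--1537.

\bibitem[Chernozhukov et al.(2020)]{cnss}
V.~Chernozhukov, W.~Newey, R.~Singh and V.~Syrgkanis (2020). Adversarial estimation of Riesz representers. arXiv:2101.00009.

\bibitem[Dikkala et al.(2020)]{dikkala}
N.~Dikkala, G.~Lewis, L.~Mackey and V.~Syrgkanis (2020). Minimax estimation of conditional moment models. \emph{Advances in Neural Information Processing Systems} 33.

\bibitem[Dudley(1967)]{dudley}
R.~M. Dudley (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis} 1, 290--330.

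\bibitem[Gy\"orfi et al.(2002)]{gkkw}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Koolen et al.(2016)]{kge}
W.~M. Koolen, P.~Gr\"unwald and T.~van Erven (2016). Combining adversarial guarantees and stochastic fast rates in online learning. arXiv:1605.06439.

\bibitem[Liang et al.(2015)]{lrs}
T.~Liang, A.~Rakhlin and K.~Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

\bibitem[Metzger(2022)]{metzger}
J.~Metzger (2022). Adversarial estimators. arXiv preprint, April 2022.

\bibitem[Shen and Wong(1994)]{shenwong}
X.~Shen and W.~H. Wong (1994). Convergence rate of sieve estimates. \emph{Annals of Statistics} 22, 580--615.

\bibitem[van der Laan(2026)]{vdl}
L.~van der Laan (2026). A researcher's guide to empirical risk minimization. arXiv:2602.21501.

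\end{thebibliography}

\appendix

\section{Definitions}

\begin{definition}[Nets and Covering Numbers]\label{def:cover}
An $\varepsilon$-net of a function class $\mathcal F$ is a subset of $\mathcal F$ that comes within $\|\cdot\|_\infty$-distance $\varepsilon$ of every member of $\mathcal F$. The least size of such a net is denoted by $\mathcal N(\varepsilon,\mathcal F,\|\cdot\|_\infty)$.
\end{definition}

\section{Supporting Lemmas}\label{app:lemmas}

The first lemma is the standard exponential moment computation behind Bernstein's inequality.

\begin{lemma}[Finite Classes]\label{lem:finite}
Let $\mathcal H$ be a finite class, and let $t>0$ satisfy $t\|h\|_\infty\le1/2$ for all $h\in\mathcal H$. Then
\[
U=\max_{h\in\mathcal H}\big\{(\E-\E_n)h-t\,\V[h]\big\}\qquad\text{satisfies}\qquad \ES U\le\frac{\log|\mathcal H|}{nt}.
\]
\end{lemma}

\begin{proof}
The variable $z=t(\E h-h(Y))$ has mean zero and $|z|\le1$. Hence $e^z\le1+z+z^2$ and $\E e^z\le\exp(t^2\V[h])$. By independence, $\ES\exp\big(nt\{(\E-\E_n)h-t\V[h]\}\big)\le1$. Summing over $h$ gives $\ES e^{ntU}\le|\mathcal H|$, and Jensen's inequality finishes the proof.
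\end{proof}

\begin{lemma}[Variance Offset for Loss Differences]\label{lem:offset}
Assume C0 and C2, let $0<\gamma\le1$, and define $\delta_n$ by \eqref{eq:delta}. Fix $0<a\le\min\{1/6,1/(2M)\}$. For all large $n$ there is a random variable $W_n\ge0$ with $\ES W_n\prec\delta_n$ such that
\[
(\E-\E_n)g\le2a\,\delta_n^{1-\gamma}\,\V[g]+W_n\qquad\text{for all }g\in\mathcal G_n.
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_n$, and take $n\ge3$ so large that $\delta^{\gamma/2}\le\varepsilon_0$. Then $1/n\le\delta<1$.

\emph{Nets.} Put $\sigma_k=2^{-k}\delta^{\gamma/2}$ for $0\le k\le K$, where $K$ is determined by $\delta\le\sigma_K<2\delta$. The differences of a smallest $(\sigma_k/2)$-net of $\mathcal L_n$ form a $\sigma_k$-net of $\mathcal G_n$. By C2, the logarithm of its size is $\prec H_k$, where $H_k=n^s\sigma_k^{-r}$ if $r>0$ and $H_k=n^s\log n$ if $r=0$.

The numbers $u_k=\sigma_k\sqrt{H_k/n}$ form a geometric sequence with ratio $2^{r/2-1}$. By \eqref{eq:delta}:
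\begin{itemize}
\item if $r<2$, the sequence decreases from $u_0=\delta$;
\item if $r=2$, it has $K+1\prec\log n$ terms, each equal to $\delta/\log n$;
\item if $r>2$, it increases to $u_K\le n^{(s-1)/2}\delta^{1-r/2}=\delta$.
\end{itemize}
In every case,
\begin{equation}\label{eq:sum}
u_k\le\delta\quad\text{for all }k,\qquad\qquad\sum_{k=0}^Ku_k\prec\delta.
\end{equation}

\emph{Telescoping.} For $g\in\mathcal G_n$, let $g_k$ be a nearest point of the $k$-th net. Put $h_0=g_0$ and $h_k=g_k-g_{k-1}$ for $k\ge1$, so that $g=h_0+\dots+h_K+(g-g_K)$. We have $\|g-g_K\|_\infty\le2\delta$ and
\begin{equation}\label{eq:links}
\|h_0\|_\infty\le M,\qquad\V[h_0]\le2\V[g]+2\sigma_0^2,\qquad\|h_k\|_\infty\le3\sigma_k\quad(k\ge1).
\end{equation}
As $g$ varies, $h_k$ ranges over a finite, nonrandom class $\mathcal H_k$. Since $h_k$ is determined by at most two net points and $H_k$ is nondecreasing in $k$, we have $\log|\mathcal H_k|\prec H_k$.

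Set $t_k=au_k/\sigma_k^2$. From $u_k\le\delta\le\sigma_k$ we get $t_0\le a\delta^{1-\gamma}\le a$ and $t_k\sigma_k\le a$. By the choice of $a$, Lemma \ref{lem:finite} therefore applies to each pair $(\mathcal H_k,t_k)$. The corresponding maximum $U_k$ satisfies
\[
\ES U_k\prec\frac{H_k}{nt_k}=\frac{u_k}{a}.
\]
Adding up the levels, and using \eqref{eq:links} and $t_k\sigma_k^2=au_k$,
\[
(\E-\E_n)g\le4\delta+\sum_{k=0}^K\big(t_k\V[h_k]+U_k\big)\le2t_0\V[g]+W_n,
\]
where
\[
W_n=4\delta+\sum_{k=0}^K(9au_k+U_k).
\]
This is the claimed inequality, because $t_0\le a\delta^{1-\gamma}$. Taking $g=0$ in it shows that $W_n\ge0$, and \eqref{eq:sum} gives $\ES W_n\prec\delta$.
\end{proof}

\end{document}
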